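\documentclass[acmsmall,nonacm]{acmart}
\usepackage{amsmath,amsthm}
\usepackage[linesnumbered,vlined,ruled]{algorithm2e}

\newcommand{\Q}{\boldsymbol{q}}
\newcommand{\I}{\mathbf{D}}
\newcommand{\allattr}{\mathbf{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fhw}{\mathsf{fhw}}
\newcommand{\dist}{\phi}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\score}{\mathsf{score}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\coreset}{\mathcal{C}}
\newcommand{\ret}{\mathcal{S}}
\newcommand{\tree}{\mathcal{T}}
\newcommand{\para}[1]{\par\smallskip\noindent\textbf{#1.} }

\begin{document}

\title{A Simple Greedy Algorithm for Relational Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The points of a clustering instance are often the results of a join query, and these can be far more numerous than the tuples in the database. Esmailpour and Sintos showed that $k$-median and $k$-means clustering can nevertheless be approximated without evaluating the join. Their algorithm and its faster successor first find a rough solution and then use random sampling to turn it into a coreset. This paper gives a short proof of their theorem that needs neither step. We start from one box containing all join results and repeatedly cut in two the box for which the number of results times their extent (squared, for $k$-means) is largest. For a database of $O(N)$ tuples, we prove that after $O(k\log N)$ cuts, one weighted result per box is a coreset. For every constant $\eps\in(0,1)$ this yields a deterministic $(1+\eps)\gamma$-approximation for both objectives in $O(kN^{\fhw}\log N)+T_\gamma(O(k\log N))$ time. Here $\fhw$ is the fractional hypertree width of the query, and $T_\gamma(x)$ is the time taken by any chosen $\gamma$-approximation algorithm on $x$ explicitly given weighted points. If the centers must be join results, the factor is $(2+\eps)\gamma$.
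\end{abstract}

\maketitle

\section{Introduction}
Clustering summarizes a large data set by a few representative centers, and $k$-median and $k$-means are two of the most common ways to choose them. Classical algorithms for these objectives expect a list of the input points.

A relational database does not provide such a list. Its data is spread over several tables, and the points to be clustered appear only once the tables are joined. The join can be polynomially larger than the database, so evaluating it may cost much more than we are willing to spend on the whole task.

Esmailpour and Sintos~\cite{ES24} proved that the evaluation can be avoided: every approximation algorithm for explicit point sets can be transferred to join results, losing only a factor $1+\eps$. Their proof has several layers. Solutions for subsets of the attributes are merged along a tree. At each merge, overlapping grids are laid around $k^2$ provisional centers. Sampling estimates how much of each cell is still uncovered, and a charging argument accounts for the cells where the estimate is unreliable.

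In this paper we obtain the same theorem from one greedy loop over disjoint boxes. All counts are exact, no provisional centers are computed, and a single argument covers both objectives. The resulting algorithm is also deterministic and faster.

\subsection{Notation and problem definition}
\para{Conjunctive queries}
A database instance $\I$ consists of relations $R_1,\ldots,R_m$, each a set of at most $N$ tuples, where $N\geq2$. Relation $R_j$ has attribute set $\allattr_j$, and $\allattr=\bigcup_j\allattr_j$ consists of $d$ real-valued attributes. Writing $\pi$ for projection, the join query $\Q=R_1\Join\cdots\Join R_m$ has the result set
\[
P=\Q(\I)=\{p\in\R^d : \pi_{\allattr_j}(p)\in R_j \text{ for all } j\},\qquad n=|P|\leq N^m .
\]
The query is \emph{acyclic} if its relations can be arranged in a \emph{join tree}, in which the relations containing any given attribute are connected. Its fractional hypertree width $\fhw$ is defined in Section~\ref{sec:cyclic} and equals $1$ for acyclic queries. As in~\cite{ES24}, the parameters $m$, $d$ and $\eps$ are constants, and arithmetic and comparisons on coordinates take unit time.

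\para{Clustering}
Let $\dist(p,q)=\|p-q\|$ be the Euclidean distance and $\dist(p,Y)=\min_{y\in Y}\dist(p,y)$. We fix $z=1$ for $k$-median and $z=2$ for $k$-means. The cost of a set $Y$ of centers on a finite set $X$ with positive weights $w$ is
\[
\cost_Y(X)=\sum_{p\in X}w(p)\,\dist(p,Y)^z .
\]
The \emph{geometric} problem minimizes this cost over all sets $Y\subset\R^d$ of size $k$, and $\opt(X)$ denotes a minimizer. The \emph{discrete} problem also requires $Y\subseteq X$, so its optimum cost is at least $\cost_{\opt(X)}(X)$. We are given a $\gamma$-approximation algorithm $\mathsf{Alg}_\gamma$ for the version we want to solve. It takes time $T_\gamma(x)$ on at most $x$ explicitly listed weighted points.

\begin{definition}[Relational clustering]
Given $\Q$, $\I$ and $k$, relational $k$-median ($z=1$) and relational $k$-means ($z=2$) are the above problems for $X=P$ with unit weights.
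\end{definition}

We assume $n\geq k$. If $0<n<k$, Algorithm~\ref{alg:greedy} lists all of $P$, which gives cost zero.

\subsection{Related work}
Curtin et al.~\cite{Curtin} and Moseley et al.~\cite{Moseley} gave constant-factor approximations for relational $k$-means, and Chen et al.~\cite{Chen} gave relational coresets with additive error. The theorem that we reprove is from~\cite{ES24}. Its authors later reduced the dependence on $k$ to linear~\cite{ES26}. They build a randomized BBD tree, use it to find a constant-factor solution with $O(k\log^3N)$ centers, and pass that solution to an accelerated version of their earlier coreset construction. The idea of expanding a geometric tree over the join only where it is needed, using box queries, appears in~\cite{ES26}.

Our geometric ingredients also have a history. The tree we use is the fair split tree of Callahan and Kosaraju~\cite{CK}. Exponential grids, and the method of bounding the error of a coreset by how far the points move, come from Har-Peled and Mazumdar~\cite{HM}. Closest in spirit is the streaming coreset of Frahling and Sohler~\cite{FS}. They subdivide a quadtree cell when its population, scaled by its side length, exceeds a threshold. That threshold depends on a guess of the optimum cost, and their points lie in a bounded integer grid. Cap\'o et al.~\cite{CPL} use longest-side cuts and weighted representatives to speed up Lloyd's heuristic. Refining the worst cell first is a standard strategy in adaptive approximation; see~\cite{BD}.

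What we add is the analysis in Lemmas~\ref{lem:few} and~\ref{lem:coreset}. It shows that a fixed number of greedy cuts suffices, with no estimate of the optimum and no assumption on the coordinates. We prove every geometric fact that we use.

\subsection{Our results}
\begin{table}[t]
\centering\small
\begin{tabular}{|c|c|c|c|c|c|}
\hline
\textbf{Method}&\textbf{$k$-median}&\textbf{$k$-means}&\textbf{Time besides $\mathsf{Alg}_\gamma$}&\textbf{Input to $\mathsf{Alg}_\gamma$}&\textbf{Type}\\\hline
\cite{ES24}&$(2+\eps)\gamma$&$(4+\eps)\gamma$&$\tilde O(k^{2d+2}N^{\fhw})$&$O(k^2\log N)$&D\\\hline
\cite{ES24}&$(2+\eps)\gamma$&$(4+\eps)\gamma$&$\tilde O(k^2N^{\fhw}+k^4)$&$O(k^2\log N)$&R\\\hline
\cite{ES26}&$(2+\eps)\gamma$&$(4+\eps)\gamma$&$\tilde O(kN^{\fhw})$&$\tilde O(k)$&R\\\hline
Theorem~\ref{thm:main}&$(2+\eps)\gamma$&$(2+\eps)\gamma$&$O(kN^{\fhw}\log N)$&$O(k\log N)$&D\\\hline
\end{tabular}
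\caption{Guarantees for the discrete problems. For the geometric problems, both~\cite{ES24} and this paper achieve $(1+\eps)\gamma$. Powers of $\log N$ are omitted in $\tilde O$. Deterministic and randomized methods are marked D and R.}
\label{table:results}
\end{table}

The main theorem of~\cite{ES24} (Theorem~4.3 there, with Appendix~A for $k$-means) gives, with high probability, a $(1+\eps)\gamma$-approximation for both geometric problems. For the discrete problems it gives $(2+\eps)\gamma$ for $k$-median and $(4+\eps)\gamma$ for $k$-means. The running time is
\[
O\big(k^2N^{\fhw}\log N+k^4\log^3(N)\min\{\log^d k,\;k^2\log N\}\big),
\]
plus the time of $\mathsf{Alg}_\gamma$ on $O(k^2\log N)$ points.

Theorem~\ref{thm:main} achieves all these factors in $O(kN^{\fhw}\log N)$ deterministic time, plus one call of $\mathsf{Alg}_\gamma$ on $O(k\log N)$ points. It therefore implies that theorem, as well as the $k$-median and $k$-means bounds of~\cite{ES26} listed in Table~\ref{table:results}.

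\para{Remark 1}
For acyclic queries the proof is self-contained. For cyclic queries we additionally quote the standard worst-case bounds on the size and evaluation time of a join, as~\cite{ES24} does.

\para{Remark 2}
The improvement from $4+\eps$ to $2+\eps$ for discrete $k$-means comes from a well-known variance identity (Lemma~\ref{lem:discrete}). It is not specific to our coreset.

\section{Preliminaries}
\subsection{Coreset}
A weighted set $\coreset$ is an \emph{$\eps$-coreset} of $P$ if every set $Y\subset\R^d$ of $k$ centers satisfies
\[
(1-\eps)\cost_Y(P)\leq\cost_Y(\coreset)\leq(1+\eps)\cost_Y(P).
\]

\subsection{Data structures for aggregation queries}
A \emph{box} is a product of $d$ intervals, called its sides. The intervals may be unbounded and need not contain their endpoints. We access the database only through the following counting version of Yannakakis' algorithm~\cite{Yan}. Box queries of this kind are also the basic tool in~\cite{ES24,ES26}.

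\begin{lemma}\label{lem:oracle}
Let $\Q$ be acyclic. After $O(N\log N)$ preprocessing, for any box $B$ we can compute $|P\cap B|$ in $O(N)$ time. If $P\cap B\neq\emptyset$, we also obtain one of its points, and its minimum and maximum in every coordinate. All steps are deterministic.
\end{lemma}
\begin{proof}
For each edge of the join tree, sort the tuples of its two relations by their common attributes. This gives labels in $\{1,\ldots,2N\}$ such that two tuples agree on those attributes exactly when their labels are equal.

Given $B$, ignore every tuple that has an attribute value outside the corresponding side of $B$. The join of the remaining tuples is $P\cap B$. Root the join tree and, from the leaves upwards, compute for each remaining tuple $h$ of each relation $R$
\[
c(h)=\prod_{R'\text{ child of }R}\ \ \sum_{h'\in R'\text{ agreeing with }h}c(h').
\]
Accumulating the sums in arrays indexed by label takes $O(N)$ time. By induction and the join tree property, $c(h)$ counts the extensions of $h$ to the relations in the subtree of $R$. So the values at the root add up to $|P\cap B|$, and following agreeing tuples of positive value downwards produces a point of $P\cap B$. The root tuples of positive value are exactly the projections of $P\cap B$ onto the root relation. Using each of the $m$ relations as the root thus gives all minima and maxima.
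\end{proof}

\subsection{High level ideas}
Suppose that we partition space into boxes and move all points of a box to one representative. The error caused by a box is governed by its \emph{score}, the number of its points times the $z$-th power of their extent. We want few boxes with a small total score, so we keep cutting the box of largest score.

To analyze this rule, consider the tree of all boxes that would arise if we cut forever, and fix any $k$ centers $Y$. A box that is small compared with its distance to $Y$ has a score much smaller than the cost of its points. Extents decay geometrically along the tree, so this remains true after summing over all levels. The same holds for boxes much smaller than the average distance to $Y$. Every other box is cut in a way that separates two points of a fixed set of $O(k\log n)$ grid points around $Y$, so there are only $O(k\log n)$ such boxes. The algorithm does not know which boxes these are. However, whenever it spends a cut elsewhere, it cuts a box whose score is at least that of any box it leaves uncut.

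\section{From greedy cuts to a coreset}
In this section $\Q$ is acyclic. For a box $B$ that meets $P$, let
\[
n_B=|P\cap B|,\qquad \ell_B=\max_{p,q\in P\cap B}\|p-q\|_\infty,\qquad \score(B)=n_B\,\ell_B^{\,z}.
\]
Any two points of $P\cap B$ are at Euclidean distance at most $\sqrt d\,\ell_B$. The score of a family of boxes is the sum of their scores.

If $n_B\geq2$, then $\ell_B>0$. Let $i$ be the first coordinate in which $P\cap B$ has extent $\ell_B$, with minimum $a$ and maximum $a+\ell_B$. To \emph{cut} $B$ is to replace it by its two \emph{children}
\[
\{x\in B: x_i\leq a+\ell_B/2\}\qquad\text{and}\qquad\{x\in B: x_i>a+\ell_B/2\}.
\]
Both children meet $P$. Starting from $\R^d$ and cutting as long as possible therefore gives a finite binary tree $\tree$. Its leaves partition $\R^d$, and each contains one point of $P$. Neither $\ell_B$ nor the score increases from a node to a child. The algorithm builds only a small part of $\tree$.

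\para{Algorithm}
Set
\begin{equation}\label{eq:param}
b=\lceil 96d^2/\eps\rceil,\qquad K=k\,(2b+1)^d\,(1+\lceil\log_2n\rceil).
\end{equation}
Algorithm~\ref{alg:greedy} makes $\min\{K,n-1\}$ greedy cuts and takes one point from each resulting box. As long as there are fewer than $n$ boxes, some box has positive score, so the chosen box can always be cut.

\begin{algorithm}[t]
\caption{\textsc{GreedyCoreset}$(\Q,\I,k,\eps)$}
\label{alg:greedy}
$G\leftarrow\{\R^d\}$\;
\For{$t=1,\ldots,\min\{K,n-1\}$}{
  replace a box of maximum score in $G$ by its two children\;
}
$\coreset\leftarrow$ one point of $P\cap B$, with weight $n_B$, for each $B\in G$\;
\Return $\coreset$\;
\end{algorithm}

\para{Correctness}
We begin with two standard properties of the fair split tree~\cite{CK}. We then show that all but $K$ nodes of $\tree$ have a small total score, and deduce that $\coreset$ is a coreset.

\begin{lemma}\label{lem:tree}
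(i) Every side of a child of $B$ has length at least $\ell_B/2$.

(ii) For every $p\in P$ and $t>0$, the sum of $\ell_B^{\,z}$ over the nodes $B$ with $p\in B$ and $\ell_B\leq t$ is at most $2d\,t^z$.
\end{lemma}
\begin{proof}
(i) The side of $B$ that is cut contains $[a,a+\ell_B]$, so both of its parts are long enough. The other sides are inherited from $B$. They are infinite if $B$ is the root. Otherwise, by induction, they have length at least $\ell_{B'}/2\geq\ell_B/2$, where $B'$ is the parent of $B$.

(ii) The nodes containing $p$ form a path, whose leaf contributes zero. Among any $d+1$ consecutive inner nodes of the path, two are cut in the same coordinate, and the value of $\ell$ at the lower one is at most half of that at the upper one. So $\ell$ at least halves every $d$ steps, and the sum is at most $d\,t^z(1+\frac12+\frac14+\cdots)$.
\end{proof}

\begin{lemma}\label{lem:few}
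For every set $Y$ of $k$ centers with $\cost_Y(P)>0$, there is a set $E$ of at most $K$ nodes such that
$\score(\tree\setminus E)\leq 4d\,(8/b)^z\cost_Y(P)$.
\end{lemma}
\begin{proof}
Let $\Phi=(\cost_Y(P)/n)^{1/z}$ and $f(p)=\max\{\dist(p,Y),\Phi\}$. The function $f$ is $1$-Lipschitz, it satisfies $\Phi\leq f(p)\leq n\Phi$ on $P$, and $\sum_{p\in P}f(p)^z\leq2\cost_Y(P)$. Consider the grid points
\[
Z=\Big\{\,y+\tfrac{2^j\Phi}{b}\,v\ :\ y\in Y,\ \ j\in\{0,\ldots,\lceil\log_2n\rceil\},\ \ v\in\{-b,\ldots,b\}^d\,\Big\}.
\]
By~\eqref{eq:param}, $|Z|\leq K$. Let $E$ be the set of inner nodes both of whose children meet $Z$. The nodes that meet $Z$ form a subtree with at most $|Z|$ leaves, and $E$ is its set of branching nodes. Hence $|E|\leq K$.

We claim that
\begin{equation}\label{eq:small}
\ell_B\leq 8f(q)/b\qquad\text{for every node $B\notin E$ and every $q\in P\cap B$.}
\end{equation}
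For a leaf this is trivial. Otherwise $B$ has a child $B'$ that misses $Z$. Take any $p\in P\cap B'$, a center $y\in Y$ nearest to $p$, and the least $j\geq0$ with $f(p)\leq2^j\Phi$. Then $j\leq\lceil\log_2n\rceil$, and the step $h=2^j\Phi/b$ satisfies $f(p)\leq bh<2f(p)$. In each coordinate $i$ we have $|p_i-y_i|\leq bh$, so $p_i$ lies between two consecutive numbers of $y_i+h\{-b,\ldots,b\}$. An interval that contains $p_i$ and is longer than $h$ contains one of these two numbers. If all sides of $B'$ were longer than $h$, then $B'$ would therefore meet $Z$. So some side has length at most $h$, and Lemma~\ref{lem:tree}(i) gives $\ell_B/2\leq h<2f(p)/b$. Since $b\geq8\sqrt d$, every $q\in P\cap B$ has
\[
f(q)\geq f(p)-\sqrt d\,\ell_B\geq(b/4-\sqrt d)\,\ell_B\geq b\,\ell_B/8 .
\]
This proves~\eqref{eq:small}. Applying Lemma~\ref{lem:tree}(ii) to each $q\in P$ with $t=8f(q)/b$, we obtain
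\[
\score(\tree\setminus E)=\sum_{q\in P}\ \sum_{B\notin E,\ q\in B}\ell_B^{\,z}
\leq 2d\,(8/b)^z\sum_{q\in P}f(q)^z\leq4d\,(8/b)^z\cost_Y(P).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:coreset}
$\coreset$ is an $\eps$-coreset of $P$.
\end{lemma}
\begin{proof}
If $n\leq K+1$, each final box contains one point and $\coreset=P$. Otherwise the set $H$ of boxes cut by the algorithm has exactly $K$ elements. Fix a set $Y$ of $k$ centers. Its cost is positive because $n>k$, so Lemma~\ref{lem:few} provides a set $E$.

Let $G$ be the final family of boxes. Each box of $H$ has score at least that of each box $B\in G$, because it was chosen while $B$ or an ancestor of $B$ was available. Since $G$ and $H$ are disjoint sets of nodes,
\[
|G\cap E|\leq K-|H\cap E|=|H\setminus E| .
\]
These two facts give $\score(G\cap E)\leq\score(H\setminus E)$. Consequently
\begin{equation}\label{eq:greedy}
\score(G)\leq\score(G\setminus E)+\score(H\setminus E)\leq\score(\tree\setminus E).
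\end{equation}

For $p\in P$, let $\sigma(p)\in\coreset$ be the representative of the box $B\in G$ containing $p$. Define vectors $u,u'\in\R^P$ by $u_p=\dist(p,Y)$ and $u'_p=\dist(\sigma(p),Y)$. Then $\|u\|_z^z=\cost_Y(P)$, $\|u'\|_z^z=\cost_Y(\coreset)$, and $|u_p-u'_p|\leq\dist(p,\sigma(p))\leq\sqrt d\,\ell_B$. By~\eqref{eq:greedy}, Lemma~\ref{lem:few} and the choice of $b$,
\[
\|u-u'\|_z\leq\sqrt d\;\score(G)^{1/z}\leq\sqrt d\cdot4d\cdot\frac8b\,\|u\|_z\leq\frac\eps3\,\|u\|_z .
\]
By the triangle inequality for $\|\cdot\|_z$, the ratio $\cost_Y(\coreset)/\cost_Y(P)$ lies between $(1-\eps/3)^z\geq1-\eps$ and $(1+\eps/3)^z\leq1+\eps$.
\end{proof}

\para{Running time}
Since $n\leq N^m$, we have $K=O(k\log N)$. We apply Lemma~\ref{lem:oracle} once to $\R^d$, which gives $n$, and once to every new box. This provides the score, the cut and the representative of the box. With $G$ stored in a heap, a round takes $O(N+\log n)=O(N)$ time. We have proved the following.

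\begin{theorem}\label{thm:coreset}
For an acyclic join query and a constant $\eps\in(0,1)$, Algorithm~\ref{alg:greedy} deterministically computes an $\eps$-coreset $\coreset\subseteq\Q(\I)$ with $\min\{K+1,n\}=O(k\log N)$ points in $O(kN\log N)$ time.
\end{theorem}

\section{Efficient algorithms}
It remains to cluster the coreset and to remove the assumption that the query is acyclic. Both steps are routine.

\subsection{Acyclic queries}
\para{Algorithm}
Compute an $(\eps/5)$-coreset $\coreset$ by Theorem~\ref{thm:coreset} and return $\ret=\mathsf{Alg}_\gamma(\coreset)$. Note that $|\coreset|\geq k$, and that in the discrete version $\ret\subseteq\coreset\subseteq P$.

\para{Correctness}
For the discrete version we need the following folklore fact.

\begin{lemma}\label{lem:discrete}
For every set $Y\subset\R^d$ of $k$ centers there is a set $Y'\subseteq\coreset$ of $k$ centers with $\cost_{Y'}(\coreset)\leq2\cost_Y(\coreset)$.
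\end{lemma}
\begin{proof}
Assign each point of $\coreset$ to a nearest center of $Y$. Let $X$ be a nonempty cluster, with center $y$ and total weight $W$. Then
\[
\sum_{q\in X}w(q)\sum_{p\in X}w(p)\|p-q\|^z\leq2W\sum_{p\in X}w(p)\|p-y\|^z .
\]
For $z=1$ this is the triangle inequality. For $z=2$, expanding $\|(p-y)-(q-y)\|^2$ shows that the right side exceeds the left by $2\|\sum_{p\in X}w(p)(p-y)\|^2$. By averaging, some $q\in X$ serves $X$ at no more than twice the cost of $y$. Choose such a point in each nonempty cluster, and add further points of $\coreset$ until there are $k$.
\end{proof}

Let $\beta=1$ in the geometric version and $\beta=2$ in the discrete version. In either case the optimum against which $\mathsf{Alg}_\gamma$ competes on $\coreset$ is at most $\beta\,\cost_{\opt(P)}(\coreset)$. Using the coreset property for $\ret$ and for $\opt(P)$,
\[
\cost_\ret(P)\leq\frac{\cost_\ret(\coreset)}{1-\eps/5}
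\leq\frac{\beta\gamma\,\cost_{\opt(P)}(\coreset)}{1-\eps/5}
\leq\beta\gamma\,\frac{1+\eps/5}{1-\eps/5}\,\cost_{\opt(P)}(P)
\leq(\beta+\eps)\gamma\,\cost_{\opt(P)}(P).
\]
The last step holds because $\frac{1+\eps/5}{1-\eps/5}\leq1+\eps/2$ and $\beta\leq2$.

\para{Running time}
Apart from constructing $\coreset$, we call $\mathsf{Alg}_\gamma$ once, on $O(k\log N)$ points.

\begin{theorem}\label{thm:acyclic}
For an acyclic join query and a constant $\eps\in(0,1)$, relational $k$-median and $k$-means can be approximated in $O(kN\log N)+T_\gamma(O(k\log N))$ time, within $(1+\eps)\gamma$ in the geometric version and $(2+\eps)\gamma$ in the discrete version. Both factors hold relative to the geometric optimum.
\end{theorem}

\subsection{Cyclic queries}\label{sec:cyclic}
We use the usual reduction to acyclic queries~\cite{GM}. A \emph{tree decomposition} of $\Q$ is a tree whose nodes $u$ carry sets $\lambda_u\subseteq\allattr$, such that each $\allattr_j$ is contained in some $\lambda_u$ and the nodes containing any given attribute are connected. The \emph{fractional edge cover number} of $\lambda\subseteq\allattr$ is the minimum of $\sum_jx_j$ over all $x\geq0$ with $\sum_{j:A\in\allattr_j}x_j\geq1$ for every $A\in\lambda$. The width of a decomposition is the largest such number among its sets $\lambda_u$, and $\fhw$ is the least possible width.

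We quote the following fact. A fixed join of relations with at most $N$ tuples each, whose attribute set has fractional edge cover number $\rho$, has at most $N^\rho$ results~\cite{AGM}. These results can be listed deterministically in $O(N^\rho\log N)$ time~\cite{Vel}.

Take a decomposition of width $\fhw$, which depends only on $\Q$. For each node $u$, let $R_u$ be the join of the projections $\pi_{\allattr_j\cap\lambda_u}(R_j)$ over all $j$. By the quoted fact, $R_u$ has at most $N^{\fhw}$ tuples and is computed in $O(N^{\fhw}\log N)$ time. The join of the relations $R_u$ is acyclic, with the decomposition as its join tree. It contains $P$, because every point of $P$ projects into every $R_u$. It is contained in $P$, because every $\allattr_j$ lies in some $\lambda_u$. Applying Theorem~\ref{thm:acyclic} to this join gives the main result.

\begin{theorem}\label{thm:main}
Let $\Q$ be any join query, $\I$ a database instance with at most $N$ tuples per relation, $k\leq|\Q(\I)|$ a positive integer, and $\eps\in(0,1)$ a constant. For both $k$-median and $k$-means, in
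\[
O(kN^{\fhw}\log N)+T_\gamma(O(k\log N))
\]
time one can compute
\begin{enumerate}
\item with a geometric $\mathsf{Alg}_\gamma$, a set of $k$ points of $\R^d$ whose cost on $\Q(\I)$ is at most $(1+\eps)\gamma$ times the geometric optimum;
\item with a discrete $\mathsf{Alg}_\gamma$, a set of $k$ points of $\Q(\I)$ whose cost on $\Q(\I)$ is at most $(2+\eps)\gamma$ times the geometric optimum, and hence at most $(2+\eps)\gamma$ times the discrete optimum.
\end{enumerate}
Every step outside the single call of $\mathsf{Alg}_\gamma$ is deterministic.
\end{theorem}

\section{Conclusion}
A coreset for relational $k$-median or $k$-means can be obtained by cutting the box of largest score $O(k\log N)$ times. The argument uses the database only through Lemma~\ref{lem:oracle}, so it applies to any implicitly given point set that supports those box queries. As in~\cite{ES24}, the hidden constants grow at least exponentially with $d$, and it would be interesting to find an equally simple method that avoids this. We also leave open whether a variant of the greedy rule achieves the factor $(1+\eps)\gamma$ for the discrete problems.

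\begin{thebibliography}{99}
\bibitem{AGM} A.~Atserias, M.~Grohe, and D.~Marx. Size bounds and query plans for relational joins. \emph{SIAM J. Comput.} 42(4), 2013.
\bibitem{BD} P.~Binev and R.~DeVore. Fast computation in adaptive tree approximation. \emph{Numer. Math.} 97, 2004.
\bibitem{CK} P.~B. Callahan and S.~R. Kosaraju. A decomposition of multidimensional point sets with applications to $k$-nearest-neighbors and $n$-body potential fields. \emph{J. ACM} 42(1), 1995.
\bibitem{CPL} M.~Cap\'o, A.~P\'erez, and J.~A. Lozano. An efficient $K$-means clustering algorithm for massive data. arXiv:1801.02949, 2018.
\bibitem{Chen} J.~Chen, Q.~Yang, R.~Huang, and H.~Ding. Coresets for relational data and the applications. In \emph{NeurIPS}, 2022.
\bibitem{Curtin} R.~Curtin, B.~Moseley, H.~Q. Ngo, X.~Nguyen, D.~Olteanu, and M.~Schleich. Rk-means: Fast clustering for relational data. In \emph{AISTATS}, 2020.
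\bibitem{ES24} A.~Esmailpour and S.~Sintos. Improved approximation algorithms for relational clustering. arXiv:2409.18498, 2024.
\bibitem{ES26} A.~Esmailpour and S.~Sintos. Faster relational algorithms using geometric data structures. arXiv:2603.11402, 2026.
\bibitem{FS} G.~Frahling and C.~Sohler. Coresets in dynamic geometric data streams. In \emph{STOC}, 2005.
\bibitem{GM} M.~Grohe and D.~Marx. Constraint solving via fractional edge covers. \emph{ACM Trans. Algorithms} 11(1), 2014.
\bibitem{HM} S.~Har-Peled and S.~Mazumdar. On coresets for $k$-means and $k$-median clustering. In \emph{STOC}, 2004.
\bibitem{Moseley} B.~Moseley, K.~Pruhs, A.~Samadian, and Y.~Wang. Relational algorithms for $k$-means clustering. In \emph{ICALP}, 2021.
\bibitem{Vel} T.~L. Veldhuizen. Leapfrog Triejoin: A simple, worst-case optimal join algorithm. In \emph{ICDT}, 2014.
\bibitem{Yan} M.~Yannakakis. Algorithms for acyclic database schemes. In \emph{VLDB}, 1981.
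\end{thebibliography}

\end{document}
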